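# A Short Proof of the Local Convergence of Quasi-Newton-Iterative Methods under Bounded Deterioration

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of Argyros's local convergence theorem for quasi-Newton-iterative methods in Banach spaces. The hypotheses on the method are unchanged: bounded deterioration of the approximate derivatives, inner iteration operators of norm at most $\eta<1$, and inner starting values of relative error at most $\beta$. The proof shows that one weighted sum of two errors never increases. It needs only that the Fréchet derivative exist near the solution and be continuous and invertible at the solution. From sufficiently accurate initial data, $k$ inner steps give linear convergence whenever $\beta\eta^k<1$, and this condition is sharp. We also correct a coefficient in the two estimates on which the original proof rests.

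**Keywords**—Banach space, Quasi-Newton method, Inner iteration, Bounded deterioration, Lyapunov function, Radius of convergence.

## 1. INTRODUCTION

Let $E_1,E_2$ be Banach spaces, and let $x^*$ solve

$$F(x)=0, \tag{1}$$

where $F$ maps the ball $U=\{x\in E_1:\|x-x^*\|<\sigma\}$ into $E_2$. A Newton-like-iterative method replaces $F'(x_i)$ by an operator $A_i=B_i-C_i$, with $B_i,C_i\in L(E_1,E_2)$ and $B_i$ invertible. It then takes $k_i\ge1$ steps of the splitting iteration from a starting value $s_i^0$:

$$B_is_i^{j+1}=C_is_i^j-F(x_i)\quad(0\le j<k_i),\qquad x_{i+1}=x_i+s_i^{k_i}. \tag{2}$$

Following Ypma [2], Argyros [1] studied (2) for the class $P_\lambda(\sigma)$, $\lambda\in[0,1]$. It consists of the twice Fréchet-differentiable $F$ with $F(x^*)=0$ such that, for all $x\in U$, $F'(x)$ is invertible and

$$\|F'(x^*)^{-1}(F''(x)-F''(x^*))\|\le m\|x-x^*\|^\lambda,\qquad \|F'(x^*)^{-1}F''(x^*)\|\le b. \tag{3}$$

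(These inequalities are misprinted in [1, (5)]. We give them as they are used in [1, (39)].)

The main result of [1], its Theorem 3, asserts local convergence when the $A_i$ satisfy a bounded deterioration condition. Its proof views (2) as an inexact Newton method [3] and passes through two earlier theorems, the first quoted without proof. It then selects radii from the zeros of several auxiliary functions and sums the deterioration inequality over all previous steps. This summation is the classical argument of Broyden, Dennis and Moré [4] for exact linear solves. See [5] for an earlier elementary treatment of Broyden's method and [6, Lemma 1] for a recent quantitative one.

The proof given here needs no inexact Newton theory, second derivatives, auxiliary equations or summation. A first-order estimate shows that one step contracts the error. One more line shows that

$$\|I-F'(x^*)^{-1}A_i\|+c\,\|x_i-x^*\|^\lambda$$

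does not increase, for a suitable constant $c$.

The ingredients have precedents. The formula for the inner iteration is the one behind [1, (19)]. Weighted sums of a matrix error and an iterate error are used for greedy and randomized quasi-Newton methods in [7], [8, Theorem 2.1] and [9, Theorem 4.3], where the update itself reduces the matrix error. Under bounded deterioration that error may grow at every step, so we choose $c$ to cover the tail of the geometric series in [4]. We know of no earlier proof of the theorem along these lines.

Our theorems are numbered as in [1]. Theorems 1 and 2 correct the error estimates and radius given there, which are false as printed (Example 2). **The proof of the main result, Theorem 3, uses neither of them.**

## 2. CONVERGENCE ANALYSIS

We use the Banach lemma: if $\|I-M\|<1$, then $M$ is invertible and $\|M^{-1}\|\le(1-\|I-M\|)^{-1}$. Write

$$t_i=\|x_i-x^*\|,\qquad a_i=\|I-F'(x^*)^{-1}A_i\|,\qquad H_i=B_i^{-1}C_i,\qquad P_i=H_i^{k_i},$$

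and, whenever the inverses exist,

$$u_i=A_i^{-1}F(x_i),\qquad w_i=F'(x_i)^{-1}F(x_i).$$

The inner iteration in (2) is affine, with linear part $H_i$ and fixed point $-u_i$. Hence

$$s_i^{k_i}+u_i=P_i(s_i^0+u_i). \tag{4}$$

Translating the origin and multiplying $F,A_i,B_i,C_i$ on the left by $F'(x^*)^{-1}$ changes none of these quantities. In all proofs we therefore assume

$$x^*=0,\qquad F'(0)=I.$$

We begin with the corrected estimates. Put

$$\omega(t)=bt+\frac{m\,t^{1+\lambda}}{1+\lambda},\qquad \nu(t)=\frac{1}{1-\omega(t)}\left(\frac{bt}{2}+\frac{m\,t^{1+\lambda}}{2+\lambda}\right).$$

In [1], the denominator $2+\lambda$ appears as $(1+\lambda)(2+\lambda)$.

**THEOREM 1.** *Let $F\in P_\lambda(\sigma)$, and let $x_{i+1}=x_i+s_i$ with $\|s_i+w_i\|\le v_i\|w_i\|$, $v_i\ge0$. If $x_i\in U$ and $\omega(t_i)<1$, then*

$$t_{i+1}\le\big[v_i+(1+v_i)\nu(t_i)\big]t_i. \tag{5}$$

*Suppose also that $v_i\le v<1$ for all $i$, that $x_0\in U$, and that $f(t_0)<0$, where*

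$$f(t)=\left(\frac{1+v}{2+\lambda}+\frac{1-v}{1+\lambda}\right)mt^{1+\lambda}+\frac{3-v}{2}\,bt-(1-v).$$

*Then $\alpha=v+(1+v)\nu(t_0)<1$, and $t_{i+1}\le\alpha t_i$ for all $i$.*

PROOF. Write $x=x_i$ and $t=t_i$. The maps $\theta\mapsto F'(\theta x)$ and $\theta\mapsto\theta F'(\theta x)x-F(\theta x)$ have derivatives $F''(\theta x)x$ and $\theta F''(\theta x)(x,x)$. By (3), $\|F''(\theta x)\|\le b+m\theta^\lambda t^\lambda$. The mean value inequality on $[0,1]$ gives

$$\|F'(x)-I\|\le\omega(t),\qquad \|F'(x)x-F(x)\|\le\left(\frac{bt}{2}+\frac{m\,t^{1+\lambda}}{2+\lambda}\right)t.$$

By the Banach lemma, $\|x_i-w_i\|\le\nu(t_i)t_i$. Now (5) follows from $t_{i+1}\le\|x_i-w_i\|+v_i\|w_i\|$. The inequality $f(t_0)<0$ says exactly that $\omega(t_0)<1$ and $\alpha<1$. Since $\omega$ and $\nu$ are nondecreasing on $[0,t_0]$, induction gives the last assertion. ∎

**THEOREM 2.** *Let $F\in P_\lambda(\sigma)$, let the $A_i$ be invertible, and let the $x_i$ be generated by (2). Then Theorem 1 applies with $v_i=\gamma_i$, for any $\gamma_i\ge0$ such that*

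$$(1+\|P_i\|)\,\|(I-A_i^{-1}F'(x_i))w_i\|+\|P_i\|\,\|s_i^0+w_i\|\le\gamma_i\|w_i\|.$$

PROOF. By (4), $s_i^{k_i}+w_i=(I-P_i)(w_i-u_i)+P_i(s_i^0+w_i)$. Moreover, $w_i-u_i=(I-A_i^{-1}F'(x_i))w_i$. ∎

We turn to the main result.

**THEOREM 3.** *Let $F$ be Fréchet-differentiable on $U$, with $F(x^*)=0$, $F'$ continuous at $x^*$, and $F'(x^*)$ invertible. Fix $\lambda\in(0,1]$, $\beta_1,\beta_2>0$, $\beta\ge0$ and $\eta\in[0,1)$. Choose an integer $k\ge1$ and a number $q$ with*

$$\beta\eta^k<q<1.$$

*There exist $\delta,\varepsilon>0$, depending only on $F$ and these constants, with the following property. Suppose that, at each step of (2), $k_i\ge k$ and*

(a) $\ a_{i+1}\le(1+\beta_1\sigma_i^\lambda)a_i+\beta_2\sigma_i^\lambda$, *where* $\sigma_i=\max\{t_i,t_{i+1}\}$;

(b) $\ \|H_i\|\le\eta$ *and* $\|s_i^0+w_i\|\le\beta\|w_i\|$.

*If $t_0<\delta$ and $a_0<\varepsilon$, then every $x_i$ lies in $U$, all $A_i$ and $F'(x_i)$ are invertible, and*

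$$\|x_{i+1}-x^*\|\le q\,\|x_i-x^*\|\qquad(i\ge0).$$

*In particular, $x_i\to x^*$. If $B_i=A_i$ for all $i$, one can take $k=1$.*

Every $F\in P_\lambda(\sigma)$ satisfies the assumptions on $F$, and suitable $k,q$ exist because $\eta<1$. Thus Theorem 3 contains [1, Theorem 3].

PROOF. Set

$$\tau=\frac{q-\beta\eta^k}{4},\qquad c=\frac{\beta_1+\beta_2}{1-q^\lambda},\qquad V_i=a_i+c\,t_i^\lambda.$$

For $x\in U$ and $\|I-M\|<1$, the Banach lemma gives

$$\|M^{-1}F(x)-x\|\le\frac{\|F(x)-x\|+\|I-M\|\,\|x\|}{1-\|I-M\|}. \tag{6}$$

The right side is $o(\|x\|)$ as $(x,M)\to(0,I)$. When $V_i$ is small, both $(x_i,A_i)$ and $(x_i,F'(x_i))$ are close to $(0,I)$. So there is an $\varepsilon\in(0,\tfrac12)$, independent of $i$ and of the sequences, such that $V_i\le2\varepsilon$ implies that $x_i\in U$, that $A_i$ and $F'(x_i)$ are invertible, and that

$$\|x_i-u_i\|\le\tau t_i,\qquad\|x_i-w_i\|\le\tau t_i.$$

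Suppose that $V_i\le2\varepsilon$. By (4),

$$x_{i+1}=(I-P_i)(x_i-u_i)+P_i(x_i-w_i)+P_i(s_i^0+w_i). \tag{7}$$

Since $\|P_i\|\le\eta^k<1$ and $\beta\eta^k<1$, condition (b) yields

$$t_{i+1}\le\big[2\tau+\tau+\beta\eta^k(1+\tau)\big]t_i\le q\,t_i. \tag{8}$$

Hence $\sigma_i=t_i$. As $a_i<1$, condition (a) yields

$$V_{i+1}\le a_i+(\beta_1+\beta_2)t_i^\lambda+c\,q^\lambda t_i^\lambda=V_i.$$

Take $\delta=(\varepsilon/c)^{1/\lambda}$. Then $V_0\le2\varepsilon$, so by induction $V_i\le2\varepsilon$ and (8) hold for every $i$.

Finally, if $B_i=A_i$, then $H_i=0$, and we may take $\eta=0$ and $k=1$. ∎

REMARK. The same argument gives explicit constants when $F\in P_\lambda(\sigma)$. Let $0<\delta\le\sigma$, $\omega(\delta)<1$ and $0<\varepsilon<\frac12$, and put

$$p=\frac{2\varepsilon+\omega(\delta)}{1-2\varepsilon},\qquad q=(1+\eta^k)p+\eta^k\big[\beta+(1+\beta)\nu(\delta)\big].$$

The conclusion of Theorem 3 holds with these $\delta,\varepsilon,k,q$, provided that

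$$q<1,\qquad(2\beta_1\varepsilon+\beta_2)\delta^\lambda\le\varepsilon(1-q^\lambda).$$

Indeed, take $c=(2\beta_1\varepsilon+\beta_2)/(1-q^\lambda)$, so that $V_0\le2\varepsilon$. Suppose that $t_i<\delta$ and $V_i\le2\varepsilon$. The bounds in the proof of Theorem 1 give $\|x_i-w_i\|\le\nu(\delta)t_i$ and $\|F(x_i)-x_i\|\le\omega(\delta)t_i$. Then (6) gives $\|x_i-u_i\|\le pt_i$. So (7) gives $t_{i+1}\le qt_i$, and (a) gives $V_{i+1}\le V_i$.

If $(1+\eta^k)p+\eta^k\beta\le v$, as required in [1, (37)] with $\varepsilon_1=2$, then $q\le v+(1+v)\nu(\delta)$. This is the corrected form of the contraction factor used there, so the shorter argument loses nothing in the rate.

## 3. APPLICATIONS

We apply the results to three equations with $E_1=E_2=\mathbf R$ and $x^*=0$.

EXAMPLE 1. The condition $\beta\eta^k<1$ cannot be weakened. Take

$$F(x)=x,\quad A_i=1,\quad B_i=\frac1{1-\eta},\quad C_i=\frac{\eta}{1-\eta},\quad s_i^0=(\beta-1)x_i,\quad k_i=k.$$

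Conditions (a) and (b) hold with $a_i=0$, and (7) becomes $x_{i+1}=\beta\eta^kx_i$. If $\beta\eta^k\ge1$, no $x_0\ne0$ gives convergence to $0$.

EXAMPLE 2. The correction in Theorems 1 and 2 is necessary. The function $F(x)=x-x^3$ belongs to $P_1(\frac12)$, with $b=0$ and $m=6$. Newton's method is the case $A_i=B_i=F'(x_i)$, $v=0$, and reads

$$x_{i+1}=-\frac{2x_i^3}{1-3x_i^2}.$$

The function in [1, (10)] is $4t^2-1$, so Theorems 1 and 2 of [1] predict convergence for $|x_0|<\frac12$. However, $x_0=1/\sqrt5<\frac12$ gives $x_i=(-1)^ix_0$. Our function is $f(t)=5t^2-1$, which gives the exact radius $1/\sqrt5$.

EXAMPLE 3. For $F(x)=e^x-1$ on $(-1,1)$, take $\lambda=1$, $b=1$, $m=e$ and $v=0$, as in [1]. Then $f(t)=\frac{5e}{6}t^2+\frac32t-1$, whose positive zero is about $0.411$. This still exceeds the radius $2/(3e)\approx0.245$ that [1] computes from the first-derivative hypotheses of [2]. The advantage reported there therefore survives the correction.
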